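# Optimal Smoothing of Higher-Moment Buffered Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract** Kouri's higher-moment buffered probability is a closed, monotonic and quasi-convex bound on the probability of exceedance that is computed from a smooth scalar convex program. It gains its smoothness by raising the moment order, which can inflate the bound by an arbitrarily large factor. We separate smoothness from moment order. For every order $p\geqslant1$, we construct a functional with the same structural properties and an infinitely differentiable scalar program. It bounds the $p$-th power of the order-$p$ buffered probability within any prescribed factor larger than one, for all losses in $L^p$. We then measure smoothness by a descent inequality of order $r$ at an explicit distribution-dependent scale. For $1\leqslant p<r\leqslant2$ and nonatomic probability spaces, we determine the exact least constant in this inequality for every prescribed factor. The minimum is over all functionals, and a scalar convex program attains it. For $1\leqslant p<2$, we also find the asymptotically least Lipschitz modulus of the gradient among monotonic functionals that satisfy a natural normalization.

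**Keywords** Buffered Probability, Risk Measures, Smoothing, Chance Constraints

**Mathematics Subject Classification** 90C15, 90C25, 49J50, 65K05

## 1 Introduction

Reliability requirements in design and finance are often stated through the probability $P(X;x):=\mathbb P(X>x)$ that a loss $X$ exceeds a threshold $x$. This quantity is neither continuous nor quasi-convex in $X$, and it ignores the size of the exceedance. Rockafellar and Royset [13] proposed to replace it by the buffered probability, which inverts the Conditional Value-at-Risk (CVaR). Mafusalov and Uryasev [9] developed this idea into the buffered probability of exceedance (bPOE), denoted $\bar P(X;x)$. The bPOE is still nonsmooth, and its known gradient formulas need assumptions on the distribution of the loss [14,16].

In [6], Kouri inverts the higher-moment coherent risk measures of Krokhmal [8]. He proves that the resulting functional $\bar P_p(\cdot\,;x)$ is closed, monotonic and quasi-convex on $L^p$ and that
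$$\bar P_p(X;x)=\min_{a\geqslant0}\|(1+a(X-x))_+\|_p\qquad\text{if }P(X;x)>0.\tag{1}$$
For $p>1$ the objective function in (1) is differentiable, and
$$P(X;x)\leqslant\bar P(X;x)=\bar P_1(X;x)\leqslant\bar P_2(X;x)^2\leqslant\bar P_3(X;x)^3\leqslant\cdots,\tag{2}$$
so the higher orders serve as smooth conservative substitutes for bPOE. The minimization in (1) also appears in the work of Pinelis [12], who proves the monotonicity in (2) for all real orders, and of Zhitlukhin [17]. However, the substitution requires additional moments and comes with no accuracy guarantee. If $r>p$, then $\bar P_r^r$ can be arbitrarily close to one while $\bar P_p^p$ is arbitrarily close to zero (see Section 6).

Another approach is to smooth CVaR itself [1,3,7]. More generally, the trade-off between smoothness and additive error for convex functions is central to Nesterov's work [11], and Samakhoana and Grimmer [15] determine it exactly for sublinear functions on Euclidean spaces. These results do not settle the question for buffered probabilities, which are nonconvex, invariant under scaling of $X-x$, and typically so small that only relative errors are meaningful.

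We show that the structural conclusions of [6] are compatible with an arbitrarily small relative error, and we compute the cost in smoothness. Our main result, Theorem 1, covers $1\leqslant p<r\leqslant2$. It gives an explicit functional between $\bar P_p^p$ and $\min\{\gamma^p\bar P_p^p,\bar P_r^r\}$, for any $\gamma>1$, that satisfies a descent inequality of order $r$ at the scale defined in Section 2. On a nonatomic space, no functional between $\bar P_p^p$ and $\gamma^p\bar P_p^p$ has a smaller constant in this inequality. For example, a quadratic descent inequality for a $(1+\varepsilon)$-approximation of bPOE, $0<\varepsilon\leqslant1$, has least constant exactly $(1+\varepsilon)^2/(4\varepsilon)$.

Several ingredients are known. Bounds built from a convex generating function are due to Nemirovski and Shapiro [10], and the associated risk measures are of Haezendonck–Goovaerts type [4]. For $p=1$ and $r=2$, our generating function is the familiar piecewise quadratic smoothing of the positive part, used for CVaR in [1]. To our knowledge, the exact trade-off in Theorem 1 and the sharp gradient estimates in Theorem 3 are new.

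Sections 2 and 3 fix notation and collect the properties of generating functions. Section 4 proves the main result and constructs infinitely differentiable approximations for every $p\geqslant1$. Section 5 treats Lipschitz continuity of the gradient. We close with an example and an application to design.

## 2 Notation and Definitions

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space and write $L^p=L^p(\Omega,\mathcal F,\mathbb P)$. Replacing $X$ by $X-x$, we take the threshold to be zero and omit it. The set
$$\mathcal U_p:=\{X\in L^p:\ \mathbb P(X>0)>0\}$$
is open in $L^p$. We write $F_p:=\bar P_p^p$. Thus $F_p(X)=\min_{a\geqslant0}\mathbb E[(1+aX)_+^p]$ on $\mathcal U_p$, and $F_p(X)=0$ if $X\leqslant0$. A functional is *closed* if it is lower semicontinuous.

Since $F_p(tX)=F_p(X)$ for $t>0$, any uniform smoothness estimate must refer to a length scale that depends on $X$. We use
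$$\sigma_p(X):=\frac{\|X_+\|_p}{\bar P_p(X)},\qquad X\in\mathcal U_p.$$
This scale is positively homogeneous and is at least $\|X_+\|_p$, the distance from $X$ to the losses that never fail. Every minimizer in (1) satisfies $a\|X_+\|_p\leqslant\bar P_p(X)$. Hence $\sigma_p(X)$ is a lower bound for the width $1/a$ of the buffer below the threshold.

Let $1\leqslant p<r$ and $\gamma>1$. We call $G:\mathcal U_r\to\mathbb R$ a *$(p,\gamma)$-surrogate* if
$$F_p\leqslant G\leqslant\gamma^pF_p.\tag{3}$$
It satisfies the *descent inequality of order $r$ with constant $C\geqslant0$* if for each $X\in\mathcal U_r$ there is a linear functional $g_X$ on $L^r$ such that
$$G(X+H)\leqslant G(X)+g_X(H)+C\left(\frac{\|H\|_r}{\sigma_p(X)}\right)^r\qquad\text{whenever }X+H\in\mathcal U_r.\tag{4}$$
For $r=2$, this is the quadratic upper model on which gradient methods rely. These definitions do not require $G$ to be monotonic, quasi-convex or law invariant.

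## 3 Generating Functions

A *generator of order $p$* is a convex function $\psi:\mathbb R\to[0,\infty)$ that vanishes on some half-line $(-\infty,-t_0]$ and satisfies $\psi(0)=1$ and $\psi(t)=O(t^p)$ as $t\to\infty$. Every generator is nondecreasing. We define
$$F_\psi(X):=\min_{a\geqslant0}\mathbb E[\psi(aX)]\quad\text{for }X\in\mathcal U_p,\qquad F_\psi(X):=0\quad\text{for }X\leqslant0.\tag{5}$$
The choice $\psi(t)=(1+t)_+^p$ gives $F_p$. The first proposition follows the standard arguments of [4,6,9,10].

**Proposition 1** *Let $\psi$ be a generator of order $p\geqslant1$. The minimum in (5) is attained, $F_1\leqslant F_\psi\leqslant1$, and $F_\psi$ is continuous on $\mathcal U_p$. On $L^p$, it is closed, monotonic, quasi-convex and law invariant. For each $\pi\in(0,1)$, there is a finite coherent risk measure $\mathcal R_\pi$ such that $F_\psi(X-x)\leqslant\pi$ if and only if $\mathcal R_\pi[X]\leqslant x$.*

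*Proof* Any subgradient $c$ of $\psi$ at zero is positive, and $\psi(t)\geqslant(1+ct)_+$. This gives $F_\psi\geqslant F_1$ and $\mathbb E[\psi(aX)]\geqslant ca\,\mathbb E[X_+]$. The objective function equals one at $a=0$, so the minimization may be restricted to $[0,1/(c\,\mathbb E[X_+])]$. By the growth condition, the objective function is jointly continuous in $(a,X)$. Therefore, the minimum is attained and $F_\psi$ is continuous on the open set $\mathcal U_p$. As $F_\psi$ is nonnegative and vanishes off $\mathcal U_p$, it is closed. Monotonicity and law invariance are clear.

For $0\leqslant\pi<1$, the set $\mathcal A:=\{F_\psi\leqslant\pi\}$ is a closed cone. Let $X,Y\in\mathcal A$. If one of them is nonpositive, then $X+Y\in\mathcal A$ by monotonicity. Otherwise they have minimizers $a,b>0$, and $\frac{ab}{a+b}(X+Y)$ is a convex combination of $aX$ and $bY$. Again $X+Y\in\mathcal A$, which proves quasi-convexity.

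For $\pi\in(0,1)$, put $\mathcal R_\pi[X]:=\inf\{x:X-x\in\mathcal A\}$. Jensen's inequality gives $F_\psi(X-x)=1$ for $x<\mathbb E[X]$, whereas $F_\psi(X-x)\leqslant\mathbb E[\psi(t_0X/x-t_0)]\to0$ as $x\to\infty$. Thus $\mathcal R_\pi$ is finite. It is coherent, with acceptance set $\mathcal A$, because $\mathcal A$ is a closed convex cone that is stable under decreasing the loss [2]. □

Proposition 7 of [6] concerns the differentiability of the objective function in (1). Danskin's argument [5] gives differentiability of the optimal value. In particular, the next result applies to $F_p$ for $p>1$.

**Proposition 2** *Let $\psi$ be a continuously differentiable generator of order $s>1$ that is strictly convex on $[0,\infty)$ or on $\{t\leqslant0:\psi(t)>0\}$. Then (5) has a unique minimizer $a=a(X)$, which is continuous on $\mathcal U_s$, and $F_\psi$ is continuously Fréchet differentiable on $\mathcal U_s$ with gradient $a\psi'(aX)$. If $\psi\in C^\infty$ and $\psi''>0$ on $[0,\infty)$, then $F_\psi$ is $C^\infty$ on $\{X\in\mathcal U_\infty:\mathbb E[X]<0\}$ in the norm of $L^\infty$.*

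*Proof* Convexity gives $\psi'(t)=O(t^{s-1})$. Hence $Z\mapsto\psi'(Z)$ is continuous from $L^s$ into its dual, and $\Psi(Z):=\mathbb E[\psi(Z)]$ is continuously differentiable on $L^s$. With $\theta:=\psi'(aX)$, the minimizers $a\geqslant0$ are characterized by
$$\mathbb E[\theta X]\geqslant0,\qquad a\,\mathbb E[\theta X]=0.\tag{6}$$
If $\psi$ is strictly convex on $[0,\infty)$, then the objective function is strictly convex. In the other case, suppose that $a>0$ is the midpoint of two distinct minimizers. Since $\theta X>0$ on $\{X>0\}$, (6) forces $\{X<0,\ \psi(aX)>0\}$ to have positive probability. On this event the midpoint convexity inequality is strict, a contradiction. Thus the minimizer is unique. It is locally bounded and hence continuous.

With $a=a(X)$ and $b=a(X+H)$, we have
$$\Psi(bX+bH)-\Psi(bX)\leqslant F_\psi(X+H)-F_\psi(X)\leqslant\Psi(aX+aH)-\Psi(aX).$$
Both bounds equal $a\mathbb E[\theta H]+o(\|H\|_s)$, which proves the gradient formula and the continuity of the gradient. Finally, if $\mathbb E[X]<0$, then $a>0$ and $\mathbb E[\psi'(aX)X]=0$. Under the last hypothesis, this equation is $C^\infty$ on $\mathbb R\times L^\infty$ and its $a$-derivative $\mathbb E[\psi''(aX)X^2]$ is positive. The implicit function theorem completes the proof. □

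Accuracy and smoothness can both be read off from the generator.

**Proposition 3** *Suppose that the generator $\psi$ satisfies, for some $c_1,c_2,\gamma>0$,*
$$c_1t_+^p\leqslant\psi(t)\leqslant c_2(\gamma+t)_+^p.\tag{7}$$
*Then $F_\psi\leqslant c_2\gamma^pF_p$, and every minimizer in (5) satisfies $a\leqslant(c_2/c_1)^{1/p}\gamma/\sigma_p(X)$. If in addition $r>p$ and*
$$\psi(t+v)\leqslant\psi(t)+\psi'(t)v+K|v|^r\qquad\forall\,t,v\in\mathbb R,\tag{8}$$
*then $F_\psi$ satisfies (4) for all $H\in L^r$, with $g_X(H)=a\mathbb E[\psi'(aX)H]$ and $C=(c_2/c_1)^{r/p}K\gamma^r$.*

*Proof* The first claim follows from $\psi(\gamma t)\leqslant c_2\gamma^p(1+t)_+^p$. The second follows from $c_1a^p\|X_+\|_p^p\leqslant F_\psi(X)\leqslant c_2\gamma^p\bar P_p(X)^p$. For the third, apply (8) to the bound $F_\psi(X+H)\leqslant\mathbb E[\psi(aX+aH)]$. □

## 4 Optimally Smoothed Buffered Probability

Fix $1\leqslant p<r\leqslant2$. For $1<\gamma\leqslant r/p$, set
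$$h:=\frac{p(\gamma-1)}{r-p}\in(0,1],\qquad u:=\frac{rh}{p}=\gamma+h-1,\qquad K:=\frac{h^p}{u^r}.$$
We replace the corner of $(1+t)_+^p$ by a tangent $r$-th power:
$$\psi_\gamma(t):=\begin{cases}K(\gamma+t)_+^r&\text{if }t\leqslant h-1,\\ (1+t)^p&\text{if }t\geqslant h-1.\end{cases}\tag{9}$$
At $t=h-1$, both pieces have value $h^p$ and slope $ph^{p-1}$. Thus $\psi_\gamma$ is a continuously differentiable generator of order $p$. Define
$$C_{p,r}(\gamma):=K\gamma^r=\left(\frac{p\gamma}{r}\right)^r\left(\frac{r-p}{p(\gamma-1)}\right)^{r-p}.\tag{10}$$
This equals one at $\gamma=r/p$. For $\gamma>r/p$, we set $\psi_\gamma:=\psi_{r/p}$ and $C_{p,r}(\gamma):=1$.

**Proposition 4** *Let $1<\gamma\leqslant r/p$. Then $\psi_\gamma^{1/r}$ is concave on $[-\gamma,\infty)$, (8) holds for $\psi_\gamma$, and*
$$(1+t)_+^p\leqslant\psi_\gamma(t)\leqslant\min\{(\gamma+t)_+^p,\ (1+pt/r)_+^r\}.$$

*Proof* Write $\psi=\psi_\gamma$. The function $\psi^{1/p}$ is convex and has the tangent line $1+t$, which gives the lower bound. For $0\leqslant y\leqslant u$, we have $Ky^r\leqslant h^p(y/u)^p\leqslant y^p$, which gives the first upper bound. On $[-\gamma,\infty)$, the function $\phi:=\psi^{1/r}$ is continuously differentiable, affine up to $h-1$ and concave afterward. It is therefore concave, and its tangent line at zero gives the second upper bound. Its initial slope is $K^{1/r}$, so
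$$\psi'(t)=r\phi(t)^{r-1}\phi'(t)\leqslant rK(\gamma+t)^{r-1}\qquad\text{for }t\geqslant-\gamma.$$
The derivative $\psi'$ is also concave on $[-\gamma,\infty)$. Indeed, both pieces are concave because $p,r\leqslant2$, and at the junction the slope drops from $p^2(1-1/r)h^{p-2}$ to $p^2(1-1/p)h^{p-2}$. Since $\psi'$ vanishes on $(-\infty,-\gamma]$, it follows that
$$0\leqslant\psi'(t+v)-\psi'(t)\leqslant\psi'(v-\gamma)\leqslant rKv^{r-1}\qquad\forall\,t\in\mathbb R,\ v\geqslant0.$$
Integration yields (8). □

We can now state the main result.

**Theorem 1** *Let $1\leqslant p<r\leqslant2$ and $\gamma>1$.*

*(a) The functional $F:=F_{\psi_\gamma}$ has all the properties in Proposition 1. It satisfies $F_p\leqslant F\leqslant\gamma^pF_p$ on $L^p$ and $F\leqslant F_r$ on $L^r$. It satisfies the descent inequality of order $r$ with constant $C_{p,r}(\gamma)$. If $p>1$, it is continuously Fréchet differentiable on $\mathcal U_p$.*

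*(b) If $\mathbb P$ is nonatomic and some $(p,\gamma)$-surrogate satisfies the descent inequality of order $r$ with constant $C$, then $C\geqslant C_{p,r}(\gamma)$.*

*Proof* For (a), we may assume $\gamma\leqslant r/p$. The claims then follow from Propositions 1–4 with $c_1=c_2=1$.

For (b), let $G$ be such a surrogate. Given $N\geqslant2$ and $\delta\in(0,1)$, partition $\Omega$ into events $S,A_1,\dots,A_N$ with $\mathbb P(S)=\delta$ and $\mathbb P(A_i)=(1-\delta)/N$. For $m>0$ and $z\in(-\infty,0]^N$, consider the bounded loss
$$X_z:=\left(\frac{m}{N\delta}\right)^{1/p}\mathbf 1_S+\sum_{i=1}^Nz_i\mathbf 1_{A_i}.\tag{11}$$
Then $\sigma_p(X_z)^p=m/(NF_p(X_z))$ and
$$NF_p(X_z)=\min_{a\geqslant0}\Big\{\big((N\delta)^{1/p}+am^{1/p}\big)^p+(1-\delta)\sum_i(1+az_i)_+^p\Big\}.\tag{12}$$
The minimizers lie in $[0,(N/m)^{1/p}]$, also for $\delta=0$. Hence, as $\delta\downarrow0$, (12) converges uniformly in $z$ to
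$$f(z):=\min_{a\geqslant0}\Big\{ma^p+\sum_i(1+az_i)_+^p\Big\}.$$
Taking $a=1/t$ shows that
$$z_i\leqslant-t<0\ \text{ for all }i\quad\Longrightarrow\quad f(z)\leqslant mt^{-p}\ \text{ and }\ \lim_{\delta\downarrow0}\sigma_p(X_z)\geqslant t.\tag{13}$$

Fix $v\in(0,1]$. Let $z^i$ have $i$-th entry $v-1$ and all other entries $-1$. The average $z^0$ of $z^1,\dots,z^N$ has all entries equal to $-(1-v/N)$. The perturbations $H_i:=X_{z^i}-X_{z^0}$ sum to zero and satisfy $N\|H_i\|_r^r\leqslant v^r(1+N^{1-r})$. Summing (4) over $i$ cancels the linear terms, and (3) then gives
$$\sum_{i=1}^NF_p(X_{z^i})\leqslant\gamma^pNF_p(X_{z^0})+\frac{Cv^r(1+N^{1-r})}{\sigma_p(X_{z^0})^r}.$$
Let $\delta\downarrow0$. Bound $f(z^i)$ from below by keeping only the $i$-th term of the sum, and apply (13) to $z^0$. Letting $N\to\infty$, we obtain
$$\min_{a\geqslant0}\big\{ma^p+(1-a(1-v))_+^p\big\}\leqslant\gamma^pm+Cv^r.\tag{14}$$

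If $\gamma\geqslant r/p$, take $v=1$. The left side of (14) is then one, and $m\downarrow0$ gives $C\geqslant1$. If $\gamma<r/p$, take
$$v=u/\gamma,\qquad m=h^{p-1}(1-v)\gamma^{1-p}.$$
Here $1-v=(1-h)/\gamma>0$. The convex function in (14) has zero derivative at $a=\gamma$, where $1-a(1-v)=h$. Its minimum is therefore $\gamma^pm+h^p$, and (14) becomes $C\geqslant h^p/v^r=K\gamma^r$. □

Since $C_{p,r}(\gamma)\to\infty$ as $\gamma\downarrow1$, on a nonatomic space $F_p$ itself satisfies no descent inequality of order $r\in(p,2]$. For $p=1$, the minimizer defining $F_{\psi_\gamma}$ need not be unique, and the functional need not be differentiable. The next result removes this defect at an arbitrarily small cost, and it covers all moment orders.

**Theorem 2** *For every $p\geqslant1$ and $\gamma>1$, there is a $C^\infty$ generator $\psi$ of order $p$ such that $\psi''>0$ on $[0,\infty)$ and $F_p\leqslant F_\psi\leqslant\gamma^pF_p$ on $L^p$. Consequently, Proposition 1 applies to $F_\psi$, and so does all of Proposition 2 for any $s\geqslant p$ with $s>1$. If $p<r\leqslant2$ and $C>C_{p,r}(\gamma)$, then $\psi$ can be chosen so that $F_\psi$ also satisfies (4).*

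*Proof* If $p<2$, choose $1<\gamma_0<\min\{\gamma,r/p\}$ with $C_{p,r}(\gamma_0)<C$, and let $\varphi:=\psi_{\gamma_0}$. If $p\geqslant2$, let $\gamma_0:=1$ and $\varphi(t):=(1+t)_+^p$. In both cases, $\varphi(t)=(1+t)^p$ on a neighborhood of $[0,\infty)$. For $0<\tau<1$, take a $C^\infty$ probability density $\varrho$ supported in $[1,1+\tau]$ and put
$$\tilde\varphi(t):=\int\varphi(yt)\varrho(y)\,\mathrm dy.$$
This generator is smooth near zero because $\varphi$ is, and it is smooth elsewhere by a change of variables. Fubini's theorem gives $F_{\tilde\varphi}\geqslant F_\varphi\geqslant F_p$. Since $(\gamma_0+yt)_+\leqslant y(\gamma_0+t)_+$ for $y\geqslant1$, (7) holds for $\tilde\varphi$ with $\gamma_0$, $c_1=1$ and $c_2=(1+\tau)^p$. For $p<2$, the constant in (8) grows by at most the factor $(1+\tau)^r$.

If $p>1$, set $\psi:=\tilde\varphi$. If $p=1$, set $\psi:=(1-\tau)\tilde\varphi+\tau\chi$. Here $\chi$ is a fixed $C^\infty$ generator that vanishes on $(-\infty,-1]$, has bounded first and second derivatives, and satisfies $\chi''>0$ on $[0,\infty)$. In this case, $F_\psi\geqslant F_1$ by Proposition 1. Moreover, $\chi(t)\leqslant\|\chi'\|_\infty(\gamma_0+t)_+$, and $\chi'$ is Hölder continuous with exponent $r-1$.

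In all cases, $\psi''>0$ on $[0,\infty)$, and the constants in (7) and, for $p<2$, in (8) are within a factor $1+O(\tau)$ of those of $\varphi$. Proposition 3 gives the result for small $\tau$. □

*Remark 1* For $p\geqslant2$, a quadratic upper model is available without smoothing. It is well known that $\|Z+W\|_p^2$ exceeds its linearization at $Z$ by at most $(p-1)\|W\|_p^2$. Apply this with $Z=(1+aX)_+$ and $W=aH$, where $a\leqslant1/\sigma_p(X)$ is the minimizer in (1). Since $(1+aX+aH)_+\leqslant|Z+W|$, the functional $\bar P_p^2$ has an upper model with remainder $(p-1)\|H\|_p^2/\sigma_p(X)^2$. □

## 5 Lipschitz Continuity of the Gradient

The descent inequality bounds curvature only from above. Buffered probabilities are nonconvex, so a Lipschitz estimate for the gradient also needs a bound from below. Throughout this section, $r=2$. We write $\operatorname{lip}\nabla G(X)$ for the infimum of the Lipschitz constants of $\nabla G$ over the $L^2$-neighborhoods of $X$.

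**Proposition 5** *Let $\psi$ satisfy the hypotheses in the first sentence of Proposition 2 with $s=2$, and let $\psi'$ be $\ell$-Lipschitz. Let $J$ be $[0,\infty)$ or $(-\infty,0]$, and let $\omega:J\to[0,\ell_0]$ be lower semicontinuous with $\psi''\geqslant\omega$ a.e. on $J$. For $X\in\mathcal U_2$, put $a=a(X)$ and $\theta=\psi'(aX)$. If $D:=\mathbb E[X^2\omega(aX);X\in J]>0$, then*
$$\operatorname{lip}\nabla F_\psi(X)\leqslant M:=\max\{\ell a^2,\ \nu^2+2a\nu\sqrt{\ell_0}\},\qquad\nu:=\|\theta\|_2/\sqrt D.$$

*Proof* Take $X_0,X_1$ near $X$, with corresponding $a_j$ and $\theta_j$. Bars denote averages over $j\in\{0,1\}$. Put
$$H:=X_1-X_0,\quad\beta:=a_1-a_0,\quad Z:=a_1X_1-a_0X_0=\bar aH+\beta\bar X,\quad I:=\mathbb E[(a_1\theta_1-a_0\theta_0)H].$$
Inequality (8) holds with $K=\ell/2$. Adding the resulting upper models at $X_0$ and $X_1$ gives $I\leqslant\frac\ell2(a_0^2+a_1^2)\|H\|_2^2$.

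For the lower bound, let $e_j:=\mathbb E[\theta_jX_j]$. Expanding the products gives
$$I=\mathbb E[(\theta_1-\theta_0)Z]+2\beta\,\mathbb E[\bar\theta H]-\beta(e_1-e_0).$$
By (6), the last term equals $a_1e_0+a_0e_1\geqslant0$. Let $w:=\min\{\ell_0,(\theta_1-\theta_0)/Z\}\geqslant0$, with $w:=\ell_0$ where $Z=0$. Put $\xi^2:=\mathbb E[wZ^2]$ and $D':=\mathbb E[w\bar X^2]$.

Suppose that $X_0,X_1\to X$ in $L^2$ and a.e. On $\{X\in\operatorname{int}J\}$, the points $a_jX_j$ eventually lie in $J$ and tend to $aX$, so $\liminf w\geqslant\omega(aX)$. Fatou's lemma and a subsequence argument give $\liminf D'\geqslant D$ whenever $X_0,X_1\to X$ in $L^2$. Hence $\nu':=\|\bar\theta\|_2/\sqrt{D'}$ satisfies $\limsup\nu'\leqslant\nu$. The triangle inequality gives $|\beta|\sqrt{D'}\leqslant\xi+\bar a\sqrt{\ell_0}\|H\|_2$. Therefore,
$$I\geqslant\xi^2-2\nu'\|H\|_2\big(\xi+\bar a\sqrt{\ell_0}\|H\|_2\big)\geqslant-\big(\nu'^2+2\bar a\nu'\sqrt{\ell_0}\big)\|H\|_2^2.$$

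Thus, for any $M'>M$, we have $|I|\leqslant M'\|H\|_2^2$ on a ball around $X$. Restrict $F_\psi$ to any finite-dimensional affine slice of this ball and mollify. The resulting Hessians are symmetric with eigenvalues in $[-M',M']$. It follows that $\nabla F_\psi$ is $M'$-Lipschitz on the ball. □

We call $G$ *normalized* if
$$\limsup_{R\to\infty}G(X-R\mathbf 1_{\Omega\setminus A})\leqslant\mathbb P(A)$$
for every bounded $X$ and every event $A$ with $\mathbb P(A\cap\{X>0\})>0$. In words, outcomes that become infinitely safe contribute nothing. The probability of exceedance is normalized. So is every $F_\psi$, as the choice $a=R^{-1/2}$ shows.

Let $L_p(\gamma)$ be the infimum of those $L$ for which some monotonic, normalized and continuously differentiable $(p,\gamma)$-surrogate $G$ on $\mathcal U_2$ satisfies
$$\operatorname{lip}\nabla G(X)\leqslant L\,\sigma_p(X)^{-2}\qquad\forall\,X\in\mathcal U_2.\tag{15}$$

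**Theorem 3** *Suppose that $\mathbb P$ is nonatomic.*

*(a) If $1<p<2$, $1<\gamma<2/p$ and $h=p(\gamma-1)/(2-p)$, then*
$$2\Big(\frac{1-h}{\gamma}\Big)^2C_{p,2}(\gamma)\leqslant L_p(\gamma)\leqslant\max\Big\{2C_{p,2}(\gamma),\ \frac{7p\gamma^2}{p-1}\Big\}.$$

*(b) If $0<\varepsilon\leqslant1$, then*
$$\frac1{\varepsilon(1+2\varepsilon)}\leqslant L_1(1+\varepsilon)\leqslant\frac{(1+\varepsilon)(1+3\varepsilon)}{\varepsilon}.$$

*Both upper bounds are achieved by functionals of the form (5), on any probability space. As $\gamma\downarrow1$, the ratio $L_p(\gamma)/C_{p,2}(\gamma)$ tends to $2$ for $1<p<2$ and to $4$ for $p=1$.*

*Proof* We use the notation of Proposition 5 and abbreviate $\sigma=\sigma_p(X)$ and $F=F_\psi(X)$.

*Upper bound in (a).* Take $\psi=\psi_\gamma$. Then $\ell=2K$ and $a\leqslant\gamma/\sigma$, so $\ell a^2\leqslant2C_{p,2}(\gamma)\sigma^{-2}$. Concavity of $\sqrt\psi$ on $[-\gamma,\infty)$ gives $(\gamma+t)\psi'(t)\leqslant2\psi(t)$. By (6), this implies $\mathbb E[\theta]\leqslant2F$. We have $\theta^2\leqslant p\theta$ on $\{X\leqslant0\}$ and $\theta^2\leqslant p^2\psi(aX)$ on $\{X>0\}$. Hence $\|\theta\|_2^2\leqslant3p^2F$.

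Choose $J=[0,\infty)$, $\ell_0=p(p-1)$ and $\omega(t)=\ell_0(1+t)^{p-2}$. Hölder's inequality gives
$$\|X_+\|_p^p\leqslant(D/\ell_0)^{p/2}\,\mathbb E[(1+aX)^p;X>0]^{1-p/2}\leqslant(D/\ell_0)^{p/2}F^{1-p/2}.$$
As $F^{1/p}\leqslant\gamma\bar P_p(X)$, we obtain $D\geqslant\ell_0F\sigma^2/\gamma^2$. Consequently,
$$\nu^2+2a\nu\sqrt{\ell_0}\leqslant\Big(\frac{3p}{p-1}+2\sqrt3\,p\Big)\frac{\gamma^2}{\sigma^2}\leqslant\frac{7p\gamma^2}{(p-1)\sigma^2}.$$

*Lower bound in (a).* Use the losses in the proof of Theorem 1(b), with $1-v=(1-h)/\gamma$. On the segment from $z^0$ to $z^i$, all entries are at most $-(1-v)$. By (13), $\sigma_p\geqslant1-v-o(1)$ uniformly on these segments as $\delta\downarrow0$. Integrating (15) along them gives (14) with $C=L/(2(1-v)^2)$. As before, this forces $C\geqslant C_{p,2}(\gamma)$.

*Upper bound in (b).* Put $\lambda:=\varepsilon/2$ and $\gamma_0:=1+\lambda$. Let $\chi(t)$ equal $(1+t/\gamma_0)_+^2$ for $t\leqslant0$ and $1+2t/\gamma_0$ for $t\geqslant0$. Define
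$$\psi:=(1-\lambda)\psi_{\gamma_0}+\lambda\chi.$$
This generator vanishes exactly on $(-\infty,-\gamma_0]$ and has slope $c:=1-\lambda+2\lambda/\gamma_0$ on $[0,\infty)$. Also, $\psi''\geqslant\eta:=\varepsilon/\gamma_0^2$ a.e. on $(-\gamma_0,0)$. Thus (7) holds with $\gamma_0$ and $c_1=c_2=c$, and $c\gamma_0\leqslant1+\varepsilon$. By Propositions 1 and 3, $F_\psi$ is a $(1,1+\varepsilon)$-surrogate and $a\leqslant\gamma_0/\sigma$. We may take $\ell=1/\varepsilon+\eta$, so $\ell a^2\leqslant(\gamma_0^2/\varepsilon+\varepsilon)\sigma^{-2}$, which is within the claimed bound.

If $\mathbb E[X]>0$, then $F_\psi=1$ near $X$. Otherwise, (6) gives $\mathbb E[\theta X]=0$. Choose $J=(-\infty,0]$, $\ell_0=\eta$ and $\omega=\eta\mathbf 1_{(-\gamma_0,0]}$. By the Cauchy–Schwarz inequality,
$$c\,\mathbb E[X_+]=\mathbb E[\theta(-X)_+]\leqslant\|\theta\|_2\sqrt{D/\eta}.$$
Since $0\leqslant\theta\leqslant c$, every $b\geqslant0$ satisfies $\mathbb E[\theta]=\mathbb E[\theta(1+bX)]\leqslant c\,\mathbb E[(1+bX)_+]$. Hence $\|\theta\|_2^2\leqslant c\,\mathbb E[\theta]\leqslant c^2F_1(X)$. Together, these estimates give $D>0$ and $\nu\leqslant c/(\sqrt\eta\,\sigma)$. Therefore,
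$$\nu^2+2a\nu\sqrt\eta\leqslant\Big(\frac{(c\gamma_0)^2}{\varepsilon}+2c\gamma_0\Big)\sigma^{-2}\leqslant\frac{(1+\varepsilon)(1+3\varepsilon)}{\varepsilon\sigma^2}.$$

*Lower bound in (b).* Let $G$ be admissible with constant $L$. Use (11) with $p=m=1$, and let $Y_i(t,R)$ be the loss with $z_i=-t$ and $z_j=-R$ for $j\neq i$. For $R\geqslant3$, consider $\varphi(t):=NG(Y_i(t,R))$ on $[1/2,2]$. Taking $a=1/R$ in (12) shows that $1/\sigma_1\leqslant1+N\delta+1/R$ at these losses. By (15), $\varphi'$ is Lipschitz with constant $L':=L(1+N\delta+1/R)^2$. Thus $\varphi(t)+L'(t-1)^2/2$ is convex, and for $0<\tau\leqslant1/2$,
$$\varphi(1+\varepsilon)\geqslant\varphi(1)-\frac{L'\varepsilon^2}2+\frac\varepsilon\tau\Big(\varphi(1)-\varphi(1-\tau)-\frac{L'\tau^2}2\Big).$$
By (3) and (12), $\varphi(1)\geqslant1-\delta$. Normalization with $A=S\cup A_i$ gives $\limsup_{R\to\infty}\varphi(1-\tau)\leqslant1+N\delta$. With $W_i:=Y_i(1+\varepsilon,1+2\varepsilon)$, monotonicity gives $NG(W_i)\geqslant\varphi(1+\varepsilon)$. Letting $R\to\infty$, then $\delta\downarrow0$, then $\tau\downarrow0$, we find
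$$\liminf_{\delta\downarrow0}NG(W_i)\geqslant1-L\varepsilon^2/2.\tag{16}$$

The average $W_0$ of $W_1,\dots,W_N$ has all entries $z_j$ equal to $-(1+2\varepsilon-\varepsilon/N)$, and $N\|W_i-W_0\|_2^2\leqslant\varepsilon^2$. By (13), $\sigma_1\geqslant1-o(1)$ on the segments from $W_0$ to $W_i$. Integrate (15) along these segments and sum over $i$, so that the linear terms cancel. Using (3) and (13) at $W_0$, together with (16), we obtain
$$1-\frac{L\varepsilon^2}2\leqslant\frac{1+\varepsilon}{1+2\varepsilon-\varepsilon/N}+\frac{L\varepsilon^2}2.$$
Letting $N\to\infty$ proves the lower bound. The two limits follow from (10). □

The extra factor of two at $p=1$ reflects the two kinds of kink in bPOE. The convex kinks already appear in Theorem 1. The concave kinks, which arise from nonunique minimizers in (1), are responsible for (16).

## 6 Example

We first compare the functionals for a standard exponential loss $X$ and a threshold $x\geqslant2$. Direct minimization gives $\bar P(X;x)=e^{1-x}$ and $\bar P_2(X;x)^2=e^{2-x}/2$. For $p=1$, $r=2$ and $\gamma=1+h\leqslant2$, the generator (9) is
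$$\psi_\gamma(t)=\frac1{2h}\int_{-h}^h(1+t+y)_+\,\mathrm dy.$$
The choice $a=1$ in (5) yields
$$\bar P(X;x)\leqslant F_{\psi_\gamma}(X-x)\leqslant\frac{\sinh h}{h}\,\bar P(X;x).$$
With $\gamma=1.1$, the excess over bPOE is less than $0.17\%$. The excess of $\bar P_2^2$ is $e/2-1\approx36\%$.

In general, raising the moment order can be far more costly. Let $r>p$, and consider (11) with $m=1$ and all $z_i=-1$. As $\delta\downarrow0$, we have $\|(X_z)_+\|_r\to\infty$. The minimizer defining $F_r(X_z)$ therefore tends to zero, and $F_r(X_z)\to1$. In contrast, $F_p(X_z)\to f(z)/N\leqslant1/N$. Hence $F_r/F_p$ is unbounded even on losses with two values, whereas the functionals of Section 4 remain within the factor $\gamma^p$.

## 7 Application to Optimal Design

Let $X(d)\in L^p$ be the loss of a design $d$, and let $F_\psi$ be as in Theorem 1 or 2. For any reliability level $\pi$,
$$\{d:F_p(X(d))\leqslant\pi/\gamma^p\}\subseteq\{d:F_\psi(X(d))\leqslant\pi\}\subseteq\{d:F_p(X(d))\leqslant\pi\}.$$
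Likewise, a global minimizer of $F_\psi(X(\cdot))$ minimizes $F_p(X(\cdot))$ within the factor $\gamma^p$. These statements hold for every distribution and need no convexity in $d$. They therefore apply to nonconvex problems such as the topology optimization problem in [6].

The construction also handles several failure modes. Let $\mathbf X=(X_1,\dots,X_n)$ be square integrable, with system loss $X:=\max_jX_j\in\mathcal U_2$. For $1<\gamma\leqslant2$, consider the Moreau envelope
$$\Psi(t):=\min_{y\in\mathbb R^n}\Big\{\big(\gamma+\max_jy_j\big)_++\frac{|t-y|^2}{4(\gamma-1)}\Big\}.$$
The function being smoothed is nonnegative, convex and $1$-Lipschitz. Hence $\nabla\Psi$ is Lipschitz with constant $1/(2(\gamma-1))$, and
$$\big(1+\max_jt_j\big)_+\leqslant\Psi(t)\leqslant\big(\gamma+\max_jt_j\big)_+.$$
The proof of Proposition 3 now shows that $\min_{a\geqslant0}\mathbb E[\Psi(a\mathbf X)]$ lies between $\bar P(X)$ and $\gamma\bar P(X)$. It also gives a descent inequality with remainder $C_{1,2}(\gamma)\,\sigma_1(X)^{-2}\sum_j\|H_j\|_2^2$. The constant is the optimal one for a single failure mode and does not depend on $n$.

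## 8 Conclusions

A buffered probability can be smoothed without raising its moment order. For every $p\geqslant1$, closedness, monotonicity, quasi-convexity and the scalar convex formula can be retained with an arbitrarily small relative error. For $1\leqslant p<r\leqslant2$ on a nonatomic space, (10) is the exact cost in the descent inequality at scale $\sigma_p$, and no functional improves on the scalar formula. For Lipschitz gradients and $1\leqslant p<2$, scalar formulas are asymptotically optimal among monotonic normalized surrogates. We have not determined the optimal constants for derivatives of order higher than two.
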